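# White noise equivalence for noisy semimartingales: arbitrary volatility, sharp rates and random sampling

Claude

*Autonomous unpublished manuscript*

**ABSTRACT. Bibinger and Reiß showed that discrete noisy observations of a Gaussian martingale with Hölder continuous volatility are asymptotically equivalent to observing it in white noise. We prove this for all continuous Itô semimartingales with bounded coefficients. The volatility may be discontinuous, degenerate and dependent on the price in any adapted way. For $n$ equidistant observations in dimension $d$ with signal-to-noise ratio $\rho$, the Le Cam distance has the exact order $1\wedge d^{1/2}\rho^{3/4}n^{-1/4}$. We also treat random asynchronous observation times, for which equivalence holds over non-degenerate Hölder classes of every positive order. As an application, the efficient limit law for the integrated covolatility matrix is attained under Poisson sampling with stochastic volatility and leverage.**

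## 1 Introduction

High-frequency prices are commonly modelled as a semimartingale observed with additive errors. The errors reduce the optimal rate for estimating the quadratic covariation to $n^{-1/4}$ (Gloter and Jacod, 2001). This rate is attained by the methods of Zhang (2006), Barndorff-Nielsen et al. (2008) and Jacod et al. (2009).

The optimal nonparametric variance was found by first replacing the data with a continuous observation of the price in white noise. Reiß (2011) justified this step, in Le Cam's sense, in dimension one. Bibinger and Reiß (2014, Theorem 1) did so in dimension two with correlated errors. They bounded the Le Cam distance by $O(n^{-(\alpha\wedge1/2)})$ for $\alpha$-Hölder volatility, and based their spectral covolatility estimator on this result. Bibinger, Hautsch, Malec and Reiß (2014, Theorem 3.4) extended the equivalence to any dimension, Sobolev volatility and asynchronous quantile designs. Holtz (2018) covered further Gaussian signals and proved a convolution theorem.

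These proofs compare covariance operators of Gaussian measures. The price must therefore be Gaussian given its volatility, which excludes leverage and state-dependent diffusions. Conditioning on the price path does not help. The theorem of Brown and Low (1996) needs paths of smoothness above $1/2$, and it fails at $1/2$ (Brown and Zhang, 1998). Altmeyer and Bibinger (2015) obtained limit theorems for the spectral estimators under leverage by a direct analysis, without comparing experiments.

A second restriction is that the observation times are quantiles of a smooth distribution. Bibinger and Reiß (2014) and Bibinger et al. (2014) both leave random sampling open. For such times, rate-optimal estimators (Koike, 2016) and parametric efficiency results (Ogihara, 2018) are available. The equivalence theorem for random design regression of Brown et al. (2002) again needs smoother paths.

This article makes two contributions. First, we remove Gaussianity and all smoothness from the equivalence theorem, and we determine the order of the Le Cam distance. Matching bounds of this kind were obtained for density estimation by Ray and Schmidt-Hieber (2018). Our approximation holds jointly with random functionals of the price, so it transfers stable limit theorems for random targets. Second, we extend the theory to i.i.d. and Poisson observation times.

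Section 2 presents the experiments and the equivalence results. Section 3 applies them to covolatility estimation, and Section 4 discusses their scope. The proofs are in the appendix.

## 2 Asymptotic equivalence of the discrete and the continuous-time experiment

On a filtered space $(\Omega,\mathcal F,(\mathcal F_t),\mathbb P)$ consider the $d$-dimensional process
$$Z_t=\int_0^tb_s\,ds+\int_0^t\sigma_s\,dB_s,\qquad \Sigma_t=\sigma_t\sigma_t^\top,\qquad t\in[0,1].$$
Here $B$ is a Brownian motion and $b,\sigma$ are progressively measurable. The initial value is known and set to zero. Observation errors, sampling times and randomisations are defined on an extension of this space and are independent of $\mathcal F$. We observe
$$\tilde Z^l_i=Z^l_{t^l_i}+\varepsilon^l_i,\qquad l=1,\dots,d.\tag{$\mathcal E_0$}$$
Let $\mathbf H$ be a known positive definite matrix. Two cases are allowed. Either the times are the same for all $l$ and the error vectors are i.i.d. $N(0,\mathbf H)$, or $\mathbf H=\operatorname{diag}(\eta_l^2)$ and all $\varepsilon_i^l\sim N(0,\eta_l^2)$ are independent.

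**Assumption 1.** We have $t_i^l=F_l^{-1}(i/n_l)$ for $1\le i\le n_l$, where $F_l$ is an absolutely continuous distribution function on $[0,1]$ with $F_l'>0$ almost everywhere. In the synchronous case $n_l$ and $F_l$ do not depend on $l$.

Write $\omega=\max_{i,l}(t_i^l-t_{i-1}^l)$ for the mesh, with $t_0^l=0$. The white noise experiment is
$$dY_t=\operatorname{diag}\big(n_lF_l'(t)\big)^{1/2}\,\mathbf H^{-1/2}Z_t\,dt+dW_t,\qquad t\in[0,1],\tag{$\mathcal E_1$}$$
where $W$ is a standard Brownian motion independent of $\mathcal F$. Up to multiplication by a known matrix function, this is the model of Bibinger and Reiß (2014). We denote the identity matrix by $E_d$ and the spectral norm by $\|\cdot\|$.

**Definition 1.** The class $\mathcal S(\rho)$ consists of all processes $Z$ as above, on any filtered space, with
$$\Sigma_t\le\rho\,\mathbf H,\qquad b_t^\top\mathbf H^{-1}b_t\le\rho .$$
For $\alpha\in(0,1]$, the class $\mathcal H(\alpha,R,\underline\Sigma)$ consists of the processes with $b=0$ and deterministic $\Sigma$ satisfying $\|\Sigma\|_{C^\alpha}\le R$ and $\Sigma_t\ge\underline\Sigma E_d$.

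The second class is that of Bibinger and Reiß. It is contained in $\mathcal S(R\|\mathbf H^{-1}\|)$.

In $\mathcal S(\rho)$ the target $\int_0^1\Sigma_t\,dt$ is random, so it is not enough to compare the laws of the data alone. We use a stronger distance.

**Definition 2.** For two experiments $\mathcal E,\mathcal E'$ with observations $D,D'$ over a given class of processes, let
$$\delta_M(\mathcal E,\mathcal E')=\inf_K\,\sup_Z\,\sup_U\big\|\mathcal L(U,K(D))-\mathcal L(U,D')\big\|_{TV}.$$
Here $K$ is a Markov kernel acting on the data only, and $U$ is any $\mathcal F$-measurable variable with at most $M$ values. We call $U$ a *mark*. Put $\Delta_M(\mathcal E,\mathcal E')=\delta_M(\mathcal E,\mathcal E')\vee\delta_M(\mathcal E',\mathcal E)$.

The total variation distance is the supremum over events. Thus $\Delta=\Delta_1$ is the usual Le Cam distance.

**Theorem 1.** *Grant Assumption 1.*

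*(a) Over $\mathcal S(\rho)$, for all $d,\rho,M$ and all sample sizes,*
$$\Delta_M(\mathcal E_0,\mathcal E_1)^2\le\rho\,\omega\Big(16\sum_{l=1}^d\sqrt{\rho n_l}+4\log M+2\Big).$$

*(b) Let $n_l=n\ge4$, $F_l(t)=t$ and $\rho n\ge16$. There is a universal constant $c>0$ such that, over $\mathcal S(\rho)$,*
$$c\,\big(1\wedge d^{1/2}\rho^{3/4}n^{-1/4}\big)\le\Delta(\mathcal E_0,\mathcal E_1)\le5\,\big(1\wedge d^{1/2}\rho^{3/4}n^{-1/4}\big).$$
*The lower bound already holds for two driftless processes with deterministic volatility.*

*(c) Fix $d$ and $\mathbf H$, and let $\omega(\max_l\sqrt{n_l}+\log M)\to0$. Then $\Delta_M(\mathcal E_0,\mathcal E_1)\to0$ over every class in which $\operatorname{tr}\Sigma_t+|b_t|^2$ is uniformly integrable with respect to $\mathbb P\otimes dt$.*

By (b), drift and leverage do not increase the order of the distance. For bounded coefficients, fixed $d$ and $\mathbf H=\eta_n^2E_d$, equivalence holds if and only if $n^{1/6}\eta_n\to\infty$. For fixed $\rho$ it holds if and only if $d=o(\sqrt n)$. If $d$ is fixed and the $F_l'$ are bounded below, (a) requires only $n_{\max}=o(n_{\min}^2)$. The bound of Bibinger et al. (2014) requires $n_{\max}=o(n_{\min}^{1+\beta})$ for Sobolev smoothness $\beta\le1/2$.

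The kernels are those of Brown and Low. In one direction we fill in Brownian bridges, and in the other we integrate between consecutive observation times. What changes is the analysis. After this coupling, the two signals differ by a vector $\zeta$ whose norm is of order one in noise units, so a pathwise comparison fails. Lemma 1 shows that only the *conditional mean* of $\zeta$, given slightly less noisy data, matters. Every unit projection of $\zeta$ is sub-Gaussian at scale $n^{-1/2}$, and the data carry only $O(\sqrt n)$ units of Shannon information about the path. The conditional mean therefore has mean square $O(n^{-1/2})$.

For $\alpha>1/4$, the rate of Bibinger and Reiß on their smaller class is faster than $n^{-1/4}$. For non-degenerate volatility, the next result improves their rate for every $\alpha<1/2$. It is exact for $\alpha\le1/4$.

**Proposition 1.** *Fix $d$, $\mathbf H$ and $0<\underline\Sigma<R$, and let $n_l=n$, $F_l(t)=t$. Over $\mathcal H(\alpha,R,\underline\Sigma)$, as $n\to\infty$,*
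$$n^{-1/4-\alpha}\lesssim\Delta(\mathcal E_0,\mathcal E_1)\lesssim n^{-1/4-\alpha}+n^{-1/2}.$$

We turn to random times. From now on $d$ and $\mathbf H$ are fixed and, for a fixed $\kappa\ge1$,
$$n_lF_l'=n\lambda_l\quad\text{with}\quad\kappa^{-1}\le\lambda_l\le\kappa.\tag{1}$$
No continuity of $\lambda_l$ is needed.

**Assumption 2.** The times are observed and independent of the errors, and their law does not depend on $Z$. For each $l$ they are either $n_l$ independent draws from $F_l$ or the points of a Poisson process with intensity $n_lF_l'$.

Denote the resulting experiment by $\mathcal E_0^{\rm r}$. The times of different components may be dependent. We speak of *Poisson sampling* if all components are Poisson and the $d$-vectors of counts in disjoint intervals are independent. This includes one common clock as well as $d$ independent clocks.

**Theorem 2.** *Grant (1) and Assumption 2.*

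*(a) For every $\alpha\in(0,1]$ and $\underline\Sigma>0$, over $\mathcal H(\alpha,R,\underline\Sigma)$,*
$$\Delta(\mathcal E_0^{\rm r},\mathcal E_1)\lesssim n^{-\alpha/(8\alpha+4)}\sqrt{\log n}.$$

*(b) Under Poisson sampling, over $\mathcal S(\rho)$ with $\rho$ fixed, and for $\log M\le\sqrt n$,*
$$\delta_M(\mathcal E_0^{\rm r},\mathcal E_1)\lesssim n^{-1/12}\sqrt{\log n}.$$

Random sampling is a borderline perturbation. Signal and noise balance on windows of length $n^{-1/2}$. The number of observations in such a window has relative variance of order $n^{-1/2}$, and there are $\sqrt n$ windows. The fluctuations thus add up to order one and have to be corrected.

For (a) we compute Kalman innovations for one sampling intensity and rebuild a path from them for the other. Both filters use the same pilot estimate of $\Sigma$. The error is then the *product* of the design fluctuation and the pilot error, so any $\alpha>0$ suffices. The use of a pilot in equivalence proofs goes back at least to Nussbaum (1996). For (b) we rescale the data around a pilot estimate of the price and then discard the sampling times, so that their fluctuations average out.

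## 3 Local spectral estimation of covolatility under random sampling

The kernels in Theorems 1(a) and 2(b) depend neither on $\rho$ nor on $M$. Taking a rounded version of the target as the mark gives a transfer principle.

**Proposition 2.** *Grant (1), and let $\sup_t(\|\Sigma_t\|+|b_t|)<\infty$ almost surely. Let $\vartheta$ be an $\mathcal F$-measurable random vector and $\gamma>0$. Suppose that $\hat\vartheta_n$ is an estimator in $\mathcal E_0$ (under Assumption 1) or in $\mathcal E_1$, and that $n^\gamma(\hat\vartheta_n-\vartheta)$ converges $\mathcal F$-stably. Composed with the above kernels, it has the same stable limit in $\mathcal E_0$, in $\mathcal E_1$ and, under Poisson sampling, in $\mathcal E_0^{\rm r}$.*

We apply this to the local method of moments of Bibinger et al. (2014), the matrix-weighted and efficient version of the spectral covolatility estimator. The following conditions come from Altmeyer and Bibinger (2015).

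**Assumption 3.**

1. We have $\mathbf H=\operatorname{diag}(\eta_l^2)$ and $n/n_l\to\nu_l\in(0,\infty)$. The densities $F_l'$ are fixed, positive and Hölder continuous of order above $1/2$.
2. The process $\sigma$ lies in a Hölder ball of order above $1/2$, or is an Itô semimartingale with locally bounded characteristics. Moreover $\Sigma_t\ge\underline\Sigma E_d$ with $\underline\Sigma>0$.
3. The drift is a $C^1$ function of an Itô semimartingale with locally bounded characteristics and of a process in a Hölder ball of positive order.

Put
$$\Xi_t=\operatorname{diag}\big(\eta_l\nu_l^{1/2}F_l'(t)^{-1/2}\big),\qquad S_t=\Xi_t(\Xi_t^{-1}\Sigma_t\Xi_t^{-1})^{1/2}\Xi_t,$$
and define $\mathcal Z$ by $\mathcal Z\operatorname{vec}A=\operatorname{vec}(A+A^\top)$. Theorem 3 of Altmeyer and Bibinger (2015) states that, under Assumptions 1 and 3, the adaptive local method of moments satisfies the stable limit theorem (2) below.

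Given data at Poisson times, we map them to $\mathcal E_1$ by Theorem 2(b), and then to $\mathcal E_0$ by Theorem 1(a). Let $\widehat{IC}_n$ be the local method of moments computed from the result.

**Theorem 3.** *Under Assumption 3 and Poisson sampling,*
$$n^{1/4}\operatorname{vec}\Big(\widehat{IC}_n-\int_0^1\Sigma_t\,dt\Big)\longrightarrow MN\Big(0,\;2\int_0^1(\Sigma_t\otimes S_t+S_t\otimes\Sigma_t)\,dt\;\mathcal Z\Big)\tag{2}$$
*$\mathcal F$-stably, where $MN$ denotes a mixed normal law.*

For deterministic volatility and quantile designs, the covariance in (2) is the efficiency bound of Bibinger et al. (2014) and Holtz (2018). By Theorems 1(a) and 2(a), random and quantile designs are equivalent over $\mathcal H(\alpha,R,\underline\Sigma)$ when $\underline\Sigma>0$. Asymptotic lower bounds for bounded losses over this class therefore hold under random sampling too. Likewise, the central limit theorem of Bibinger and Reiß (2014, Theorem 3), which allows correlated errors, carries over to synchronous uniform random times once the data are transformed.

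## 4 Discussion

Theorem 1 shows that passing to continuous time requires no model for the volatility. Continuity of the price cannot be dropped, however. Two unit jumps at distance $1/(2n)$ inside one sampling interval give identical laws in $\mathcal E_0$, whereas their laws in $\mathcal E_1$ stay a fixed distance apart.

In $\mathcal E_1$ it is the *price* that is observed in white noise. The further reductions to blockwise constant volatility (Bibinger and Reiß, 2014, Theorem 2) and to a Gaussian shift in the volatility (Reiß, 2011) are separate steps. They use smoothness, and we do not extend them.

Several questions remain open. We do not know the exact order in Proposition 1 for $\alpha>1/4$, and we do not claim that the rates in Theorem 2 are optimal. Theorem 2(b) gives only the direction needed to construct estimators from data. Throughout, the errors are Gaussian, $\mathbf H$ and the sampling intensities are known, and the times are exogenous. The estimator in Theorem 3 is randomised, and its finite-sample behaviour has not been studied.

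## A Appendix: Proofs of asymptotic equivalence

In both cases of $\mathcal E_0$, multiplication by $\mathbf H^{-1/2}$ is an invertible operation on the data. We therefore assume $\mathbf H=E_d$. Let $Z\in\mathcal S(\rho)$ and let $f\in L^2([0,1],\mathbb R^d)$ be deterministic. Itô's isometry, the exponential supermartingale and $|\int f^\top b|\le\sqrt\rho\|f\|_2$ give
$$\mathbb E\Big(\int f^\top dZ\Big)^2\le4\rho\|f\|_2^2,\qquad \log\mathbb E\,e^{\int f^\top dZ}\le\tfrac\rho2\|f\|_2^2+\sqrt\rho\|f\|_2\le\rho\|f\|_2^2+\tfrac12.\tag{3}$$

We also use Theorem 1.1 of Devroye, Mehrabian and Reddad (2018). For positive definite $C,C'$,
$$\frac1{100}\le\frac{\|N(0,C)-N(0,C')\|_{TV}}{1\wedge\|C^{-1/2}(C'-C)C^{-1/2}\|_{HS}}\le\frac32.\tag{4}$$
The upper bound extends to white noise models by finite-dimensional projection.

### Comparing two random signals in Gaussian noise

The first lemma combines two classical calculations. One is the derivative of a mean squared error in the noise level (cf. Guo et al., 2011). The other is a weighted Bochner identity (cf. Bakry and Émery, 1985).

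**Lemma 1.** *Let $X,\zeta$ be random vectors in $\mathbb R^k$ with moments of all orders, and let $U$ take finitely many values. Let $\varepsilon\sim N(0,E_k)$ be independent of $(X,\zeta,U)$. Then*
$$\big\|\mathcal L(U,X+\varepsilon)-\mathcal L(U,X+\zeta+\varepsilon)\big\|_{TV}^2\le\sup_{0\le u\le1}\mathbb E\Big|\mathbb E\big[\zeta\,\big|\,U,\,X+u\zeta+\varepsilon/\sqrt2\big]\Big|^2 .$$

*Proof.* First let $U$ be constant. Fix $u$, put $S=X+u\zeta$, and let $\phi_t$ be the $N(0,tE_k)$ density. Define
$$p_t(y)=\mathbb E\,\phi_t(y-S),\qquad q_t(y)=\mathbb E[\zeta\,\phi_t(y-S)],\qquad v_t=q_t/p_t,$$
$$\psi(t)=\int|v_t|^2p_t,\qquad J(t)=\int\frac{(\operatorname{div}q_t)^2}{p_t}.$$
Then $\psi(t)=\mathbb E|\mathbb E[\zeta\,|\,S+\sqrt t\varepsilon]|^2$ and $\partial_up_t=-\operatorname{div}q_t$.

All derivatives of $v_t$ and $\log p_t$ in $(t,y)$ are polynomials in $y$, $1/t$ and conditional moments of $(S,\zeta)$. By Jensen's inequality they lie in every $L^r(p_t)$, $r<\infty$, locally uniformly in $t>0$. This justifies the differentiations and integrations by parts below.

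Both $p$ and $q$ solve the heat equation. Hence
$$\partial_t(p|v|^2)=\tfrac12\operatorname{div}\nabla(p|v|^2)-p\|\nabla v\|_{HS}^2,\qquad\text{so}\qquad\psi'(t)=-\int\|\nabla v_t\|_{HS}^2\,p_t .$$
Write $\operatorname{div}q=pD$ with $D=\operatorname{div}v+v^\top\nabla\log p$. Two integrations by parts give
$$J=-\int p\,v^\top\nabla D=\int p\,\Big(\operatorname{tr}\big((\nabla v)^2\big)-v^\top(\nabla^2\log p)\,v\Big).$$
Moreover,
$$-\nabla^2\log p_t(y)=t^{-1}E_k-t^{-2}\operatorname{Cov}(S\,|\,S+\sqrt t\varepsilon=y)\le t^{-1}E_k .$$
Thus $J(t)\le-\psi'(t)+\psi(t)/t$.

The function $J$ is non-increasing. Indeed, Cauchy–Schwarz gives $(f*\phi_s)^2\le(p*\phi_s)\,((f^2/p)*\phi_s)$, which we apply to $f=\operatorname{div}q$. Since $\psi$ is also non-increasing,
$$J(1)\le2\int_{1/2}^1J(t)\,dt\le(2+2\log2)\,\psi(1/2)\le4\psi(1/2).$$
The total variation distance is therefore at most
$$\frac12\int_0^1\!\!\int|\operatorname{div}q_1|\,dy\,du\le\frac12\int_0^1J(1)^{1/2}du\le\int_0^1\psi(1/2)^{1/2}du .$$
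For general $U$, apply this conditionally on each value of $U$, average, and use Jensen's inequality. ∎

**Lemma 2.** *Let $\tau$ be a measurable map from a measure space of total mass $L$ into $[0,1]$. Let $\mathcal K_\tau$ be the integral operator with kernel $\tau(x)\wedge\tau(y)$. Then $\log\det(\mathrm{id}+c\mathcal K_\tau)\le2\sqrt{cL}$ for all $c\ge0$.*

*Proof.* For $0=s_0\le s_1\le\dots\le s_k\le1$ we have $\det(s_i\wedge s_j)_{i,j\ge1}=\prod_i(s_i-s_{i-1})\le k^{-k}\le1/k!$. Fredholm's expansion gives
$$\det(\mathrm{id}+c\mathcal K_\tau)\le\sum_{k\ge0}\frac{(cL)^k}{(k!)^2}\le e^{2\sqrt{cL}}.\qquad∎$$

Given measurable maps $\tau_l:[0,L_l]\to[0,1]$, let $Y^\tau$ denote the observation
$$dY^l_x=Z^l_{\tau_l(x)}\,dx+dW_x^l,\qquad 0\le x\le L_l,\quad l=1,\dots,d .$$
Both kinds of experiment have this form.

- Discrete observations at ordered times $t_i^l$ correspond to $\tau_l(x)=t^l_{\lceil x\rceil}$. They are the increments of $Y^\tau$ over unit intervals. Conversely, interpolate their partial sums linearly and add independent Brownian bridges.
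- The observation $dY^l=\sqrt{N_l(t)}\,Z_t^l\,dt+dW^l$, with $N_l>0$, corresponds to the inverse $\tau_l$ of $t\mapsto\int_0^tN_l$. The invertible transformation is $x\mapsto\int_0^{\tau_l(x)}\sqrt{N_l}\,dY^l$.

These conversions are exact conditionally on $\mathcal F$. They therefore preserve the joint law with any mark.

**Proposition 3.** *For two families $\tau,\tau'$ on the same intervals put*
$$k_l(x,s)=\mathbb 1_{\{s\le\tau_l'(x)\}}-\mathbb 1_{\{s\le\tau_l(x)\}},\qquad \theta=\max_l\Big(\operatorname*{ess\,sup}_x\int|k_l|\,ds\cdot\operatorname*{ess\,sup}_s\int|k_l|\,dx\Big).$$
*For $Z\in\mathcal S(\rho)$ and every mark $U$ with at most $M$ values,*
$$\big\|\mathcal L(U,Y^\tau)-\mathcal L(U,Y^{\tau'})\big\|_{TV}^2\le\rho\theta\Big(16\sum_l\sqrt{\rho L_l}+4\log M+2\Big).$$

*Proof.* Expand each component in an orthonormal basis of $L^2[0,L_l]$. The total variation distance is the increasing limit of the distances for finitely many coefficients, so it suffices to treat these. Let $X$ and $X+\zeta$ be the coefficient vectors of $(Z^l\circ\tau_l)_l$ and $(Z^l\circ\tau'_l)_l$. Fix $u\in[0,1]$ and put $S=X+u\zeta$ and $V=(U,S+\varepsilon/\sqrt2)$.

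For a test function $a$ in the chosen span we have $\langle a,\zeta\rangle=\int f^\top dZ$ with $f_l(s)=\int a_l(x)k_l(x,s)\,dx$. Schur's test gives $\|f\|_2^2\le\theta|a|^2$. By (3),
$$\log\mathbb E\,e^{\langle a,\zeta\rangle}\le\rho\theta|a|^2+\tfrac12 .$$
We now use the Donsker–Varadhan inequality as in Bobkov and Götze (1999) and Russo and Zou (2016). Almost surely, for all $a$,
$$\langle a,\mathbb E[\zeta|V]\rangle\le\mathrm{KL}\big(\mathcal L(\zeta|V)\,\|\,\mathcal L(\zeta)\big)+\rho\theta|a|^2+\tfrac12 .$$
Optimising over $a$ and taking expectations yields
$$\mathbb E\big|\mathbb E[\zeta|V]\big|^2\le4\rho\theta\big(\mathsf I(\zeta;V)+\tfrac12\big),\tag{5}$$
where $\mathsf I$ denotes mutual information.

Let $S^l$ be the part of $S$ belonging to component $l$. The chain rule and data processing give the first inequality below. The Gaussian maximum entropy bound and Fischer's determinant inequality give the second:
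$$\mathsf I(\zeta;V)\le\log M+\mathsf I(S;S+\varepsilon/\sqrt2)\le\log M+\frac12\sum_l\log\det\big(\mathrm{id}+2\,\mathbb E[S^l(S^l)^\top]\big).$$
By (3) and convexity, $\mathbb E[S^l(S^l)^\top]$ is bounded by the compression of $4\rho((1-u)\mathcal K_{\tau_l}+u\mathcal K_{\tau'_l})$ to the chosen span. On positive operators, $\log\det(\mathrm{id}+\cdot)$ is monotone and subadditive, and compression does not increase it. Lemma 2 now gives
$$\mathsf I(\zeta;V)\le\log M+\sum_l\sqrt{8\rho L_l}\,\big(\sqrt{1-u}+\sqrt u\big)\le\log M+4\sum_l\sqrt{\rho L_l}.\tag{6}$$
Insert (6) into (5) and apply Lemma 1. ∎

### Proof of Theorem 1

(a) Take $L_l=n_l$, $\tau_l(x)=t^l_{\lceil x\rceil}$ and $\tau_l'(x)=F_l^{-1}(x/n_l)$. Then $k_l$ vanishes outside the rectangles $(i-1,i]\times(t^l_{i-1},t^l_i]$. Hence $\theta\le\omega$, and Proposition 3 applies.

(b) The upper bound follows from (a) with $\omega=1/n$ and $M=1$. For the lower bound we may assume $\rho\le n$, since otherwise we can pass to the subclass $\mathcal S(n)$.

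Put $m=\lceil\sqrt{n/\rho}\,\rceil\le2\sqrt{n/\rho}$ and $h=m/n$. Starting at zero, place $k_0=\lfloor n/(2m)\rfloor\ge\sqrt{\rho n}/8$ consecutive blocks of length $2h$. Let $\Phi_k$ be the tent function with slopes $\pm1$ on block $k$, and set
$$s(t)=-\sin\Big(2\pi n\sum_k\Phi_k(t)\Big),\qquad\Sigma_t^\pm=\tfrac\rho2\big(1\pm s(t)\big)E_d .$$
The function $s$ integrates to zero over each sampling interval. Thus $\Sigma^+$ and $\Sigma^-$ give the same law in $\mathcal E_0$. By the triangle inequality, $\Delta$ is at least half the distance between their laws in $\mathcal E_1$.

We have
$$\int\Phi_k^2=\frac{2h^3}3,\qquad\int(\Phi_k')^2=2h,\qquad\int\Phi_k^2\,s=-2\int_0^ht^2\sin(2\pi nt)\,dt=\frac{h^2}{\pi n}.$$
The $dk_0$ statistics $-n^{-1/2}\int\Phi_k'\,dY^l=\int\Phi_k\,dZ^l-n^{-1/2}\int\Phi_k'\,dW^l$ are therefore independent and centred Gaussian, with variance
$$v_\pm=\frac{\rho h^3}3+\frac{2h}n\pm\frac{\rho h^2}{2\pi n}.$$
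It follows that
$$\frac{v_+}{v_-}-1\ge\frac1{\pi\,(m/3+2n/(\rho m))}\ge\frac3{8\pi}\sqrt{\rho/n}.$$
By (4), the distance is at least a universal multiple of $1\wedge\sqrt{dk_0\rho/n}$, which proves (b).

(c) Put $\xi=\operatorname{tr}\Sigma+|b|^2$ and $A(t)=\int_0^t\mathbb E\xi_s\,ds$. Then $A(1)$ is bounded over the class. Assume first that $\xi$ is bounded. Split $Z=Z'+Z''$ by multiplying the coefficients by $\mathbb 1_{\{\xi\le\rho\}}$ and $\mathbb 1_{\{\xi>\rho\}}$, and split $\zeta=\zeta'+\zeta''$ accordingly.

We have $\mathbb E(\int f\,dZ^l)^2\le2\int f^2dA$. Using Lemma 2 with the maps $A\circ\tau_l/A(1)$ and $A\circ\tau_l'/A(1)$, the proof of (6) gives $\mathsf I(\zeta';V)\lesssim\log M+\max_l\sqrt{n_l}$. Inequality (5) applies to $\zeta'$, since $Z'\in\mathcal S(\rho)$. Summing over the sampling intervals gives $\mathbb E|\zeta''|^2\le2\,\mathbb E\int\xi\mathbb 1_{\{\xi>\rho\}}$. By Lemma 1, the squared distance is at most a constant times
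$$\rho\,\omega\big(\max_l\sqrt{n_l}+\log M\big)+\mathbb E\int_0^1\xi_t\mathbb 1_{\{\xi_t>\rho\}}\,dt .$$
This bound does not involve $\sup\xi$. It extends to unbounded $\xi$ by truncating the coefficients. Indeed, the truncated paths converge uniformly in probability, so for fixed sample sizes the joint laws converge in total variation. Finally, pass to the limit in the sample sizes and then let $\rho\to\infty$. ∎

### Proof of Proposition 1

For the lower bound use the function $s$ above with $m=\lceil\sqrt n\,\rceil$. In the original coordinates take $\Sigma^\pm=\big(\tfrac12(R+\underline\Sigma)\pm cn^{-\alpha}s\big)E_d$. Both belong to the class if $c$ is small. In the first component we obtain of order $\sqrt n$ independent statistics with $v_+/v_--1\asymp n^{-1/2-\alpha}$. Now apply (4).

For the upper bound we refine the analysis of the two constructions of Bibinger and Reiß. Put $A(t)=\int_0^t\Sigma_s\,ds$. Let $\mu$ be either $n$ times Lebesgue measure or the counting measure on $\{1/n,\dots,1\}$. On $L^2(\mu;\mathbb R^d)$, the covariance $C$ of the corresponding experiment is the identity plus the operator with kernel $A(s\wedge t)$.

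*Claim.* Suppose that a covariance $C'$ differs from $C$ by a kernel $\delta(s\wedge t)+r(s,t)$. Assume that $\delta$ takes symmetric values with $\|\delta\|_\infty\lesssim n^{-1-\alpha}$, and that $r=O(1/n)$ is supported on a set of $\mu\otimes\mu$-measure $O(n)$. Then the two Gaussian laws are at distance $O(n^{-1/4-\alpha}+n^{-1/2})$.

To prove this, let $\mathcal Vf(s)=\int_{[s,1]}f\,d\mu$. Then $\mathcal K=\mathcal V^*\mathcal V/n$ has kernel $(s\wedge t)E_d$, and $C\ge\mathrm{id}+c\mathcal K$ for some $c>0$. By $x/(1+x)\le\log(1+x)$ and Lemma 2,
$$\|\mathcal VC^{-1/2}\|_{HS}^2\le n\operatorname{tr}\big(\mathcal K(\mathrm{id}+c\mathcal K)^{-1}\big)\lesssim n^{3/2}.$$
The kernel $\delta(s\wedge t)$ defines the operator $\delta\mathcal V+\mathcal V^*\delta$, up to a diagonal term in the discrete case, which we absorb in $r$. Its contribution to the norm in (4) is $O(n^{-1-\alpha}n^{3/4})$. The contribution of $r$ is $O(n^{-1/2})$. This proves the claim.

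*From $\mathcal E_0$ to $\mathcal E_1$.* Interpolate the data linearly, starting from zero. For the hat functions $\beta_i$, Cauchy–Schwarz gives $\sum_i(\int f\beta_i)^2\le\|f\|_2^2/n$. We can therefore add independent Gaussian noise and obtain $\mathcal E_1$ with $Z$ replaced by its linear interpolant $\bar Z$.

For $s<t$ in different sampling intervals, $\operatorname{Cov}(\bar Z_s,\bar Z_t)$ is the linear interpolant of $A$ at $s$. It equals $A(s)+O(n^{-1-\alpha})$. Within one interval the error is $O(1/n)$. The claim applies.

*From $\mathcal E_1$ to $\mathcal E_0$.* Let $m=\lceil\sqrt n\,\rceil$ and $\beta^2=1-1/(2m)$. Partition $[1/(2n),1]$ into consecutive intervals $J_1,\dots,J_n$. The first $n-m$ have length $1/n$, and the last $m$ have length $\beta^2/n$. Let $Z_i'$ be the mean of $Z$ over $J_i$. Then $Y_i'=(\sqrt n|J_i|)^{-1}\int_{J_i}dY$ equals $Z_i'$ plus independent noise with covariance $E_d$ or $\beta^{-2}E_d$, respectively.

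Replace the last $m$ values by $\hat Z+\beta(Y_i'-\hat Z)$, where $\hat Z$ is the average of the $m$ values preceding them. Their noise is now standard, and their conditional means are shifted by $(1-\beta)(\hat Z-Z_i')$. Since $\mathbb E|\hat Z-Z_i'|^2\lesssim n^{-1/2}$, the shifts cost $O(m\cdot m^{-2}n^{-1/2})=O(1/n)$ in Kullback–Leibler divergence.

It remains to compare $(Z_i')$ with $(Z_{i/n})$ in standard noise. For $i<j$, $\operatorname{Cov}(Z'_i,Z'_j)$ is the mean of $A$ over $J_i$. If $i\le n-m$, then $J_i$ is centred at $i/n$, and this mean is $A(i/n)+O(n^{-1-\alpha})$. There are $O(n)$ pairs with $i=j$ or $i\wedge j>n-m$, each with error $O(1/n)$. The claim applies again. ∎

### Changing the sampling intensity

Put $T=\sqrt n$, $X_s=n^{1/4}Z_{s/T}$ and $Q_s=\Sigma_{s/T}$. For a measurable diagonal matrix function $a$, let $\mathcal G(a)$ be the experiment
$$dY_s=a_sX_s\,ds+dW_s,\qquad 0\le s\le T.$$
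By Brownian scaling, $\mathcal E_1$ is $\mathcal G(a)$ with $a_s=\operatorname{diag}(\lambda_l(s/T))^{1/2}$. From here on, $\|\cdot\|_2$ is the norm of $L^2[0,T]$.

**Lemma 3.** *Let $a_0,a_1$ be deterministic, with diagonal entries between two fixed positive constants, and let $\|a_0-a_1\|_\infty\le g$. Over $\mathcal H(\alpha,R,\underline\Sigma)$ with $\underline\Sigma>0$,*
$$\Delta\big(\mathcal G(a_0),\mathcal G(a_1)\big)^2\lesssim g^2\,T^{1/(2\alpha+1)}.$$

*Proof.* By symmetry it suffices to map $\mathcal G(a_0)$ to $\mathcal G(a_1)$. The values of $Q$ lie in a known set $\mathcal Q=\{cE_d\le Q\le CE_d\}$ with $c>0$.

*Step 1: a predictable pilot.* Let $\Phi_k(s)=\sqrt2\sin(\pi s)\mathbb 1_{[k-1,k]}(s)$. The lowest-frequency spectral statistics $y_k=-\int\Phi_k'a_0^{-1}dY$ are independent and centred Gaussian. Their covariances $\int\Phi_k^2Q+\int(\Phi_k')^2a_0^{-2}$ are bounded.

On $(k,k+1]$, average the matrices $y_jy_j^\top-\int(\Phi_j')^2a_0^{-2}$ over the last $k\wedge k_1$ indices $j\le k$. Let $\hat Q$ be the Hilbert–Schmidt projection of this average onto $\mathcal Q$. On $[0,1]$ put $\hat Q=cE_d$. The mean squared error on $(k,k+1]$ is $O\big((k\wedge k_1)^{-1}+(k_1/T)^{2\alpha}\big)$. With $k_1=\lceil T^{2\alpha/(2\alpha+1)}\rceil$ we obtain
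$$\mathbb E\|\hat Q-Q\|_2^2\lesssim T^{1/(2\alpha+1)}.\tag{7}$$

*Step 2: stability of the Riccati equation.* Let $\tilde Q$ take values in $\mathcal Q$, and let $\Lambda$ be a convex combination of $a_0^2$ and $a_1^2$. Let $P=P[\tilde Q,\Lambda]\ge0$ solve
$$P'=\tilde Q-P\Lambda P,\qquad P(0)=0.$$
Its largest eigenvalue $x$ satisfies $x'\le C-c'x^2$ almost everywhere, so $P$ is bounded uniformly in $T$.

Put $G=P\Lambda$ and $\Pi=P+\epsilon E_d$. For a small fixed $\epsilon>0$,
$$\Pi'+G\Pi+\Pi G^\top=\tilde Q+\Pi\Lambda\Pi-\epsilon^2\Lambda\ge\tfrac c2E_d .$$
Hence $x^\top\Pi^{-1}x$ is comparable to $|x|^2$ and decays at a uniform exponential rate along solutions of $x'=-Gx$. If $\tilde Q$ is adapted and $I$ is a Brownian motion, Itô's formula for the same function and Young's inequality give
$$dx=(-Gx+\beta)\,ds+\gamma\,dI,\quad x(0)=0\quad\Longrightarrow\quad\mathbb E\|x\|_2^2\lesssim\mathbb E\|\beta\|_2^2+\mathbb E\|\gamma\|_2^2.\tag{8}$$

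Now take $\tilde Q=Q+u(\hat Q-Q)$ and $\Lambda=a_0^2+z\dot\Lambda$, where $\dot\Lambda=a_1^2-a_0^2$ and $u,z\in[0,1]$. Each of $\partial_uP$, $\partial_zP$ and $\partial_u\partial_zP$ solves $A'=-GA-AG^\top+F$ with $A(0)=0$. The respective forcing terms $F$ are
$$\hat Q-Q,\qquad-P\dot\Lambda P,\qquad-(\partial_zP\,\Lambda+P\dot\Lambda)\,\partial_uP-\partial_uP\,(\Lambda\,\partial_zP+\dot\Lambda P).$$
Exponential stability gives $\|A_s\|\lesssim\int_0^se^{-c''(s-r)}\|F_r\|\,dr$. Therefore, pathwise,
$$\|\partial_uP\|_2\lesssim\|\hat Q-Q\|_2,\qquad\|\partial_zP\|_\infty\lesssim g,\qquad\|\partial_u\partial_zP\|_2\lesssim g\|\hat Q-Q\|_2 .$$
For $j=0,1$ put $P_j=P[Q,a_j^2]$, $\hat P_j=P[\hat Q,a_j^2]$, $G_j=P_ja_j^2$ and $D_j=(P_j-\hat P_j)a_j$. Integrating over $u$ and $z$ yields
$$\|D_0\|_2\lesssim\|\hat Q-Q\|_2,\qquad\|D_0-D_1\|_2\lesssim g\|\hat Q-Q\|_2,\qquad\|D_0-D_1\|_\infty+\|G_0-G_1\|_\infty\lesssim g.\tag{9}$$

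*Step 3: the transformation.* With all processes starting at zero, define
$$d\hat I=dY-a_0\hat x_0\,ds,\qquad d\hat x_j=\hat P_ja_j\,d\hat I\quad(j=0,1),\qquad dY^*=a_1\hat x_1\,ds+d\hat I .$$
This linear system has bounded adapted coefficients and does not involve $Q$. All laws of $Y$ are dominated by Wiener measure, so it defines one measurable map $Y\mapsto Y^*$ for the whole class.

*Step 4: the error.* For the analysis, introduce the filters that use the true $Q$:
$$dI=dY-a_0x_0\,ds,\quad dx_0=P_0a_0\,dI,\qquad dI^*=dY^*-a_1x_1\,ds,\quad dx_1=P_1a_1\,dI^*.$$
By the Kalman–Bucy theorem (Liptser and Shiryaev, 2001, Chapter 10), $I$ is a Brownian motion in the filtration of $Y$. The last two equations express $Y^*$ as a fixed function of $I^*$. By the same theorem, this function maps Wiener measure to the law in $\mathcal G(a_1)$. It thus suffices to compare $I^*$ with a Brownian motion.

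Put $e_j=x_j-\hat x_j$ and $f=e_0-e_1$. Then $dI=d\hat I-a_0e_0\,ds$ and $dI^*=d\hat I-a_1e_1\,ds$. Consequently
$$dI^*=dI+v\,ds,\qquad v=(a_0-a_1)e_0+a_1f,\qquad de_j=D_j\,d\hat I-G_je_j\,ds.$$
In terms of $I$, the error equations read
$$de_0=-\hat P_0a_0^2e_0\,ds+D_0\,dI,$$
$$df=\big(-G_1f+[(D_0-D_1)a_0+G_1-G_0]e_0\big)\,ds+(D_0-D_1)\,dI .$$
By (8) and (9), we get first $\mathbb E\|e_0\|_2^2\lesssim\mathbb E\|\hat Q-Q\|_2^2$ and then $\mathbb E\|f\|_2^2\lesssim g^2\,\mathbb E\|\hat Q-Q\|_2^2$. With (7), this gives $\mathbb E\|v\|_2^2\lesssim g^2T^{1/(2\alpha+1)}$.

A Brownian motion with adapted drift $v$ has divergence at most $\frac12\mathbb E\|v\|_2^2$ from Wiener measure (Lehec, 2013). Pinsker's inequality completes the proof. ∎

### Proof of Theorem 2

Divide $[0,1]$ into equal bins of length $m/n$, where $m$ is of the order of a positive power of $n$, chosen below. Let $\mu_l$ be the counting measure of the times of component $l$. On a bin $J$ put $w_l=\mu_l(J)/(n\int_J\lambda_l)$, and let $w=\operatorname{diag}(w_l)$.

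Apply Bernstein's inequality on a grid of spacing at most $1/n$, and use monotonicity between grid points. With probability $1-O(1/n)$,
$$\Big|\mu_l((t_0,t])-n\int_{t_0}^t\lambda_l\Big|\le C\sqrt{m\log n}$$
for every $l$, every bin with left endpoint $t_0$, and every $t$ in that bin. On this event $|w_l-1|\le g:=C\kappa\sqrt{(\log n)/m}$, and $g\to0$.

Fix such a design. The measures $\mu_l$ and $nw_l\lambda_l\,dt$ give each bin the same mass, and their total mass is $O(n)$. Their distribution functions differ by $O(\sqrt{m\log n})$. The second measure has density at least $n/(2\kappa)$, so their quantile functions differ by $O(\sqrt{m\log n}/n)$.

Proposition 3 applies to these quantile functions with $\theta\lesssim m(\log n)/n$. Conditionally on the design, and for $\log M\le\sqrt n$,
$$\Delta_M\big(\mathcal E_0^{\rm r},\mathcal G(aw^{1/2})\big)^2\lesssim\frac{m\log n}T,\qquad a=\operatorname{diag}(\lambda_l)^{1/2},\tag{10}$$
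where $a$ and $w$ are read on the time scale $[0,T]$.

(a) Combine (10) with Lemma 3 for $a$ and $aw^{1/2}$. When starting from $\mathcal E_1$, first draw a design independently. The exceptional designs contribute $O(1/n)$ to the distance. Hence
$$\Delta(\mathcal E_0^{\rm r},\mathcal E_1)^2\lesssim\Big(\frac mT+\frac{T^{1/(2\alpha+1)}}m\Big)\log n .$$
The choice $m\asymp T^{(\alpha+1)/(2\alpha+1)}$ gives the bound $n^{-\alpha/(4\alpha+2)}\log n$.

(b) Take $m\asymp n^{1/3}$. On $[0,T]$ the bins have length $h=m/T\le1$. Let $\bar w$ be $w$ with its diagonal entries clipped to $[1-g,1+g]$. At the cost of (10) and a further $O(1/n)$, we may assume that we observe $\bar w$ and $dY=a\bar w^{1/2}X\,ds+dW$.

The diagonal matrices $\Gamma=E_d-\bar w^{1/2}$ are independent across bins, and $\|\Gamma\|\le g$. We have $\mathbb Ew_l=1$, $\operatorname{Var}w_l\lesssim1/m$ and $\mathbb P(\bar w\ne w)\lesssim1/n$. By Cauchy–Schwarz, $|\mathbb E\bar w_l-1|\lesssim(mn)^{-1/2}$. The identity $2(1-\sqrt x)=(1-x)+(1-\sqrt x)^2$ then gives $\|\mathbb E\Gamma\|\lesssim1/m$.

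On the bin starting at $s_k$ define the price pilot
$$\hat X=\int_{s_k-1}^{s_k}(a\bar w^{1/2})^{-1}dY\quad\text{if }s_k\ge1,\qquad\hat X=0\quad\text{otherwise}.$$
The coefficients of $X$ are bounded, so $\sup_s\mathbb E|\hat X_s-X_s|^4\lesssim1$. We discard $\bar w$ and output only
$$dY^*=dY+a\Gamma\hat X\,ds=aX\,ds+\Gamma a(\hat X-X)\,ds+dW .$$

Consider one bin, and condition on $\mathcal F$ and on $(\bar w,W)$ in the earlier bins. Then $a(\hat X-X)$ is fixed on this bin. Let $e_l$ be the integral of the square of its $l$-th component, and put $e=\sum_le_l$. The increments of $Y^*$ on the bin follow a mixture, over $\Gamma$, of Gaussian shifts of their law in $\mathcal G(a)$ given $\mathcal F$.

Let $\Gamma'$ be an independent copy of $\Gamma$. By $\mathrm{KL}\le\log(1+\chi^2)$ and the Cameron–Martin formula, the conditional divergence is at most
$$\log\mathbb E_{\Gamma,\Gamma'}\exp\Big(\sum_l\Gamma_{ll}\Gamma'_{ll}e_l\Big)\le\|\mathbb E\Gamma\|^2e+\tfrac12g^4e^2,$$
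where the last step is Hoeffding's lemma. Moreover $\mathbb Ee\lesssim h$ and $\mathbb Ee^2\lesssim h^2$.

Given $\mathcal F$, the target law has independent increments. The chain rule and convexity of the divergence therefore let us sum over the $T/h$ bins:
$$\mathbb E\,\mathrm{KL}\big(\mathcal L(Y^*|\mathcal F)\,\big\|\,\mathcal L_{\mathcal G(a)}(Y|\mathcal F)\big)\lesssim\frac T{m^2}+mg^4\lesssim n^{-1/6}.$$
This bound is conditional on all of $\mathcal F$, so it holds jointly with any mark. Pinsker's inequality and (10) finish the proof. ∎

## B Appendix: Asymptotics of the covolatility estimator

### Proof of Proposition 2

Fix $A\in\mathcal F$. Round $\vartheta$ to a grid of spacing $n^{-\gamma-1}$, set the result to zero if $|\vartheta|>n$, and call it $\vartheta_n$. Then $n^\gamma(\vartheta_n-\vartheta)\to0$ almost surely. The mark $U=(\mathbb 1_A,\vartheta_n)$ has $\log M=O(\log n)$, and $\omega\le\kappa/n$ by (1).

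Suppose first that $Z\in\mathcal S(\rho)$, and let $\varphi$ be bounded and Lipschitz. By Theorems 1(a) and 2(b),
$$\mathbb E\big[\mathbb 1_A\,\varphi\big(n^\gamma(\hat\vartheta_n-\vartheta_n)\big)\big]$$
changes by $o(1)$ when $\hat\vartheta_n$ is computed from transformed data. The same then holds with $\vartheta$ in place of $\vartheta_n$, which transfers the stable limit.

In general, multiply the coefficients by $\mathbb 1_{\{\xi_t\le\rho\}}$, with $\xi$ as in the proof of Theorem 1(c). The resulting process lies in $\mathcal S(\rho)$ and agrees with $Z$ on $\{\sup_t\xi_t\le\rho\}$. The kernels do not depend on $\rho$. The difference of the two expectations is therefore at most $o(1)+4\|\varphi\|_\infty\mathbb P(\sup_t\xi_t>\rho)$. Let $n\to\infty$ and then $\rho\to\infty$. ∎

### Proof of Theorem 3

Assumption 3 implies (1) for large $n$. It also makes $b$ and $\sigma$ càdlàg, so their paths are bounded. Theorem 3 of Altmeyer and Bibinger (2015) gives (2) for the local method of moments in $\mathcal E_0$ with the quantile design. Apply Proposition 2 with $\gamma=1/4$ and $\vartheta=\operatorname{vec}\int_0^1\Sigma_t\,dt$. ∎
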